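# Direct coding theorems for compound quantum problems via Gram–Schmidt orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi used the sandwiched Rényi divergences to prove the achievability parts of three i.i.d. coding theorems for finite-dimensional quantum systems: Stein's lemma with a composite null-hypothesis supported inside the alternative, universal state compression, and the capacity theorem for compound classical-quantum channels. We derive all three, for arbitrary families of states or channels and with uniformly exponentially small error, from one elementary estimate on the span of finitely many vectors. The estimate comes from Li's test for two states. Our observation is that the vectors may belong to different states, channels and codewords, so that one estimate replaces both the random coding lemma and the trace inequalities used to handle a family. The proofs are self-contained and use no typical subspaces, nets or representation theory.

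## I. Introduction

In a compound coding problem, one protocol has to work for every member of a given family of sources or channels. The capacity of a family of classical channels was found by Blackwell, Breiman and Thomasian [1]. For classical-quantum channels $W_i$, $i\in\mathcal I$, with a common finite-dimensional output space, the corresponding achievability statement is

$$C\big(\{W_i\}_{i\in\mathcal I}\big)\ \ge\ \sup_p\,\inf_{i\in\mathcal I}\chi(W_i,p). \tag{1}$$

Here $\chi$ is the Holevo quantity, $p$ runs over the finitely supported input distributions, and both the input alphabet and $\mathcal I$ are arbitrary. The result is due to Datta and Dorlas [2] for finite families and to Bjelaković and Boche [3] in general. See also Hayashi's universal codes [4], and [5].

Mosonyi [6] gave a common proof of (1), of Stein's lemma with composite null-hypothesis [7], [8], and of universal state compression [9]. His proof of (1) starts from a random coding bound that rests on the Hayashi–Nagaoka inequality [10] and Audenaert's trace inequality. It separates the members of the family by the Araki–Lieb–Thirring inequality, its converse, and Rotfel'd's inequality. Nets and a minimax theorem then extend the result to infinite families.

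Cheng [11] has since simplified the random coding bound for one channel, by means of a trace inequality for the pretty good measurement. This leaves the other steps in place. The universal codes of [4], [12], [13] rely on Schur–Weyl duality instead. They have the advantage of not depending on the family, and [13] also obtains sharp error exponents at high rates, which we do not aim for.

We prove (1) in three steps.

1. Cut off each eigenvector of each possible output state at a suitable level of a reference operator $\sigma$, and project onto the span of the resulting vectors. Gram–Schmidt orthogonalization shows that the $\sigma$-weight of the span is at most the sum of the levels.
2. Let $T_m$ be this projection for the first $m$ codewords and all the channels together. Since $T_m$ increases with $m$, the differences $T_m-T_{m-1}$ form a decoder. Step 1 bounds both kinds of decoding error.
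3. By compactness, dominate the whole family by finitely many unnormalized channels, chosen independently of the block length.

No quantum union bound is needed, because Step 1 already applies to all earlier codewords at once. No subadditivity of a divergence is needed, because the output states for a given codeword are never added before being diagonalized. Apart from linear algebra and calculus, we use only the scalar inequalities of Markov and Hölder. In particular, the single-channel coding theorem [14], [15] is a special case of the result and is not used in its proof.

The ingredients have the following origins. For a single state, Step 1 and its Gram–Schmidt proof are Li's [16, Sec. 3.2]. Farkas [17] decoded a single channel by successively orthogonalizing the typical subspaces of the codewords, and for finite families he proposed a preliminary measurement that identifies the average output state. Spans were used for universal compression in [9]. Domination by finitely many channels goes back to [1], and the use of Hölder's inequality to eliminate $\sigma$ is as in [4]. Our contribution is to apply Li's estimate simultaneously across channels and codewords, which removes typicality and channel identification from Farkas's scheme, and to do so without normalization, which permits Step 3.

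Section II fixes the notation, and Section III contains the span estimate. Section IV proves the three achievability theorems under the hypotheses of [6]. **The complete proof of (1) consists of Lemma III.1, Corollary III.2, Lemma IV.4 and Theorem IV.5.**

Two supplements, Proposition IV.2 and Corollary IV.6, show that the method also attains the finite-block-length i.i.d. bounds of [6]. For hypothesis testing we attain the same constants with a different test. For the Neyman–Pearson test used in [6], we get the same exponents and an extra factor of 2. We do not revisit the converse statements or the correlated-state variants in [6].

## II. Preliminaries

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $\mathcal B(\mathcal H)_+$ for the non-zero positive semidefinite operators on $\mathcal H$, and $\mathcal S(\mathcal H)$ for those of trace one. The entropy of a state is $S(\rho):=-\operatorname{Tr}\rho\log\rho$. If $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, the relative entropy is $D(\rho\|\sigma):=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. For $A\ge0$ we put $\|A\|_q:=(\operatorname{Tr}A^q)^{1/q}$ and $A^0:=I$.

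The symbols $\{\sigma>b\}$ and $\{\sigma\le b\}$ denote spectral projections of $\sigma\ge0$. Comparing eigenvalues gives Markov's inequality

$$\{\sigma>b\}\le b^{-s}\sigma^s,\qquad b>0,\ s\ge0. \tag{2}$$

If $(e_k)$ and $(f_l)$ are orthonormal eigenbases of $A\ge0$ and $\sigma\ge0$, the weights $|\langle e_k,f_l\rangle|^2$ sum to one over either index. The scalar Hölder inequality with these weights reads

$$\operatorname{Tr}A\sigma^s\le\|A\|_{1/(1-s)}\,(\operatorname{Tr}\sigma)^s,\qquad 0<s<1. \tag{3}$$

Finally, telescoping shows that

$$0\le A_k\le B_k\ \text{ for all }k\quad\Longrightarrow\quad A_1\otimes\dots\otimes A_n\le B_1\otimes\dots\otimes B_n. \tag{4}$$

## III. Spans of truncated vectors

The next lemma isolates the argument of [16, Sec. 3.2]. No orthogonality or normalization is required of the vectors.

**Lemma III.1.** Let $\sigma\in\mathcal B(\mathcal H)_+$, $v_1,\dots,v_r\in\mathcal H$ and $b_1,\dots,b_r>0$. Let $T$ be the projection onto the span of the vectors $u_k:=\{\sigma\le b_k\}v_k$. Then

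$$\operatorname{Tr}\sigma T\le\sum_{k=1}^r b_k,$$

and for every $k$ and every $s\ge0$,

$$\langle v_k,(I-T)v_k\rangle\le b_k^{-s}\langle v_k,\sigma^sv_k\rangle .$$

*Proof.* Relabel so that $b_1\le\dots\le b_r$, and apply the Gram–Schmidt procedure to $u_1,\dots,u_r$. Step $k$ produces a vector $g_k$, either zero or of unit length, in the span of $u_1,\dots,u_k$. This span lies in the range of $\{\sigma\le b_k\}$. Hence

$$\operatorname{Tr}\sigma T=\sum_k\langle g_k,\sigma g_k\rangle\le\sum_kb_k.$$

Since $u_k$ lies in the range of $T$,

$$\|(I-T)v_k\|^2\le\|v_k-u_k\|^2=\langle v_k,\{\sigma>b_k\}v_k\rangle,$$

and (2) gives the second claim. ∎

Fix $\sigma$ and a number $L>0$. For each $A\in\mathcal B(\mathcal H)_+$ under consideration, fix once and for all a spectral decomposition $A=\sum_k\lambda_k|e_k\rangle\langle e_k|$ with $\lambda_k>0$. Associate with $A$ the pairs

$$v_k:=\sqrt{\lambda_k}\,e_k,\qquad b_k:=\lambda_k/L.$$

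For a finite list $\mathcal A$ of operators, let $T(\mathcal A)$ be the projection that Lemma III.1 builds from the pairs of all members of $\mathcal A$.

**Corollary III.2.** The projection $T(\mathcal A)$ increases when operators are added to $\mathcal A$, and

$$\operatorname{Tr}\sigma\,T(\mathcal A)\le\frac1L\sum_{A\in\mathcal A}\operatorname{Tr}A, \tag{5}$$

$$\operatorname{Tr}A\,(I-T(\mathcal A))\le L^s\operatorname{Tr}A^{1-s}\sigma^s,\qquad A\in\mathcal A,\ 0<s<1. \tag{6}$$

*Proof.* Adding vectors enlarges a span. Inequality (5) is the first bound of the lemma. For (6), sum the second bound over the pairs associated with $A$. ∎

## IV. Coding theorems

### A. Stein's lemma with composite null-hypothesis

Let $\sigma\in\mathcal B(\mathcal H)_+$, and let $\mathcal N\subseteq\mathcal S(\mathcal H)$ be non-empty. As in [6], we assume throughout this subsection that

$$\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma,\qquad\rho\in\mathcal N. \tag{7}$$

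A test on $n$ copies is an operator $0\le T\le I$ on $\mathcal H^{\otimes n}$. Its errors of the first and second kind are

$$\alpha_n(T):=\sup_{\rho\in\mathcal N}\operatorname{Tr}\rho^{\otimes n}(I-T),\qquad\beta_n(T):=\operatorname{Tr}\sigma^{\otimes n}T.$$

Put $D(\mathcal N\|\sigma):=\inf_{\rho\in\mathcal N}D(\rho\|\sigma)$. This exponent for $\beta_n$ was attained in [7] with the first error vanishing for each $\rho$, and in [8] and [6] with the first error vanishing uniformly. In the proofs we restrict $\mathcal H$ to $\operatorname{supp}\sigma$, so that $\sigma$ is invertible.

**Theorem IV.1.** Assume (7). For every real $R<D(\mathcal N\|\sigma)$ there are constants $K\in\mathbb N$, $q\in(0,1)$ and projections $T_n$ such that

$$\alpha_n(T_n)\le q^n,\qquad\beta_n(T_n)\le Ke^{-nR},\qquad n\in\mathbb N.$$

*Proof.* Since $D(\cdot\|\sigma)$ is continuous, we may replace $\mathcal N$ by its closure, which is compact. Choose $\delta>0$ with $R+\delta<D(\mathcal N\|\sigma)$.

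For $\rho\in\mathcal N$, the function $s\mapsto e^{s(R+\delta)}\operatorname{Tr}\rho^{1-s}\sigma^s$ has value $1$ and derivative $R+\delta-D(\rho\|\sigma)<0$ at $s=0$. It is therefore below $1$ at some $s\in(0,1)$. For small $\varepsilon>0$, the operator $A:=\rho+\varepsilon I$ then satisfies

$$e^{s(R+\delta)}\operatorname{Tr}A^{1-s}\sigma^s<1,\qquad\operatorname{Tr}A\le e^\delta, \tag{8}$$

and it dominates all states in a neighbourhood of $\rho$. By compactness there are finitely many pairs $(A_j,s_j)$, $1\le j\le K$, satisfying (8), such that every $\rho\in\mathcal N$ is dominated by some $A_j$. Let $q<1$ be the largest of the $K$ values of the first expression in (8).

Apply Corollary III.2 to the list $A_1^{\otimes n},\dots,A_K^{\otimes n}$, with reference operator $\sigma^{\otimes n}$ and $L=e^{n(R+\delta)}$. Then (5) gives the bound on $\beta_n$, while (4) and (6) give the bound on $\alpha_n$. ∎

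Letting $R$ increase to $D(\mathcal N\|\sigma)$ sufficiently slowly with $n$ gives tests with $\alpha_n\to0$ and $\limsup_n\frac1n\log\beta_n\le-D(\mathcal N\|\sigma)$. This is [6, Theorem IV.4].

The explicit bounds of [6, Theorem IV.2] correspond to another choice of vectors in Lemma III.1. For $0<t\le1$ and $a\in\mathbb R$, let

$$Q_t^*(\rho\|\sigma):=\operatorname{Tr}\big(\rho^{1/2}\sigma^{(1-t)/t}\rho^{1/2}\big)^t,$$

$$\psi^*(t):=\sup_{\rho\in\mathcal N}\log Q_t^*(\rho\|\sigma),\qquad\varphi^*(a):=\sup_{0<t\le1}\{at-\psi^*(t)\}.$$

**Proposition IV.2.** Assume (7). Let $\mathcal F\subseteq\mathcal N$ be finite and non-empty, and put $\eta:=\sup_{\rho\in\mathcal N}\min_{\rho'\in\mathcal F}\|\rho-\rho'\|_1$. For all $n\in\mathbb N$ and $a\in\mathbb R$ there is a test $T$ with

$$\alpha_n(T)\le|\mathcal F|e^{-n(\varphi^*(a)-a)}+n\eta,\qquad\beta_n(T)\le|\mathcal F|e^{-n\varphi^*(a)}.$$

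The Neyman–Pearson test $\{e^{-na}\sum_{\rho\in\mathcal F}\rho^{\otimes n}-\sigma^{\otimes n}>0\}$ satisfies these bounds with $2|\mathcal F|$ in place of $|\mathcal F|$.

*Proof.* Fix $t\in(0,1]$, and put $s:=(1-t)/t$ and $B:=\sigma^{\otimes n}$. For $A=\rho^{\otimes n}$ with $\rho\in\mathcal F$, take an orthonormal eigenbasis $(e_k)$ of $A^{1/2}B^sA^{1/2}$, with eigenvalues $q_k$. The vectors $v_k:=A^{1/2}e_k$ satisfy

$$\sum_k|v_k\rangle\langle v_k|=A,\qquad\langle v_k,B^sv_k\rangle=q_k,\qquad\sum_kq_k^t=Q_t^*(\rho\|\sigma)^n.$$

Discard the indices with $q_k=0$, for which $v_k=0$. Set $b_k:=(e^{-na}q_k)^t$, so that $b_k^{-s}q_k=e^{na}b_k$. Lemma III.1, applied to the pairs from all $\rho\in\mathcal F$ together, gives a test with

$$\max\Big\{\operatorname{Tr}BT,\ \ e^{-na}\sum_{\rho\in\mathcal F}\operatorname{Tr}\rho^{\otimes n}(I-T)\Big\}\le|\mathcal F|e^{-n(at-\psi^*(t))}.$$

A test minimizing the left side satisfies this for all $t$ at once. The Neyman–Pearson test minimizes the sum of the two entries, so it satisfies the same inequalities with a factor of 2. To pass from $\mathcal F$ to $\mathcal N$, use $\|\rho^{\otimes n}-\rho'^{\otimes n}\|_1\le n\|\rho-\rho'\|_1$. ∎

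### B. Universal state compression

It was shown in [9] that a single scheme compresses all i.i.d. sources whose entropy is below its rate. As in [6], we obtain this from hypothesis testing against $\sigma=I$. The entanglement fidelity of a state $\rho$, with purification $\psi$, under a quantum operation $\Phi$ is

$$F_e(\rho,\Phi):=\big\langle\psi,(\mathrm{id}\otimes\Phi)(|\psi\rangle\langle\psi|)\,\psi\big\rangle^{1/2}.$$

**Corollary IV.3.** Let $\mathcal N\subseteq\mathcal S(\mathcal H)$ be non-empty, and let $R>\sup_{\rho\in\mathcal N}S(\rho)$. There are constants $K\in\mathbb N$, $q\in(0,1)$ and completely positive trace-preserving maps $\Phi_n$ on $\mathcal B(\mathcal H^{\otimes n})$ such that all outputs of $\Phi_n$ are supported in one subspace of dimension at most $Ke^{nR}$, and

$$\inf_{\rho\in\mathcal N}F_e(\rho^{\otimes n},\Phi_n)\ge1-q^n.$$

*Proof.* Since $D(\rho\|I)=-S(\rho)$, Theorem IV.1 with $\sigma=I$ and rate $-R$ gives projections with $\operatorname{Tr}T_n\le Ke^{nR}$ and $\operatorname{Tr}\rho^{\otimes n}T_n\ge1-q^n$ for all $\rho\in\mathcal N$. Choose a state $\omega_n$ supported in the range of $T_n$, and let

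$$\Phi_n(X):=T_nXT_n+\omega_n\operatorname{Tr}X(I-T_n).$$

The first term alone gives $F_e(\rho^{\otimes n},\Phi_n)\ge\langle\psi,(I\otimes T_n)\psi\rangle=\operatorname{Tr}\rho^{\otimes n}T_n$. ∎

Decompression is the inclusion of the subspace into $\mathcal H^{\otimes n}$. Using the Neyman–Pearson projections of Proposition IV.2 in place of $T_n$ gives the achievability exponents of [6, Theorem IV.9].

### C. Classical capacity of compound channels

A channel is a map $W:\mathcal X\to\mathcal S(\mathcal H)$ on an arbitrary non-empty set $\mathcal X$. We also use *unnormalized channels* $V:\mathcal X\to\mathcal B(\mathcal H)_+$, and write $V^{\otimes n}(x_1,\dots,x_n):=V(x_1)\otimes\dots\otimes V(x_n)$.

A code $\mathcal C$ of size $M$ consists of codewords $x_1,\dots,x_M\in\mathcal X$ and operators $D_1,\dots,D_M\ge0$ that sum to $I$. Its average error is

$$p_e(V,\mathcal C):=\frac1M\sum_{m=1}^M\operatorname{Tr}V(x_m)(I-D_m).$$

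The capacity in (1) is the supremum of $\liminf_n\frac1n\log|\mathcal C_n|$ over all sequences of codes with $\sup_ip_e(W_i^{\otimes n},\mathcal C_n)\to0$.

For a finitely supported distribution $p$ on $\mathcal X$, put $V(p):=\sum_xp(x)V(x)$ and

$$\chi(W,p):=S(W(p))-\sum_xp(x)S(W(x)),$$

$$G_s(V,p):=\Big\|\sum_xp(x)V(x)^{1-s}\Big\|_{1/(1-s)}.$$

We need two standard properties of this Gallager-type function. The first is immediate from the definition:

$$G_s(V^{\otimes n},p^{\otimes n})=G_s(V,p)^n. \tag{9}$$

The second is that, for a channel $W$,

$$\log G_s(W,p)=-s\,\chi(W,p)+o(s)\qquad\text{as }s\searrow0. \tag{10}$$

To check (10), restrict to the support of $W(p)$. There $Y_s:=\sum_xp(x)W(x)^{1-s}$ is positive definite and smooth in $s<1$, so $f(s,u):=\operatorname{Tr}Y_s^u$ is smooth. At $(s,u)=(0,1)$ we have

$$f=1,\qquad\partial_sf=\sum_xp(x)S(W(x)),\qquad\partial_uf=-S(W(p)).$$

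The chain rule applied to $\log G_s=(1-s)\log f\big(s,\frac1{1-s}\big)$ gives (10).

The following lemma treats finitely many channels at once. Its decoder is of the type used in [17], with the spans of Section III in place of typical subspaces.

**Lemma IV.4.** Let $V_1,\dots,V_K:\mathcal X\to\mathcal B(\mathcal H)_+$, let $p$ be a finitely supported distribution on $\mathcal X$, and put $\tau:=\sum_j\operatorname{Tr}V_j(p)$. For all $M\in\mathbb N$, $L>0$ and $s_1,\dots,s_K\in(0,1)$, there is a code $\mathcal C$ of size $M$, with codewords in $\operatorname{supp}p$ and a projective decoder, such that

$$\sum_{j=1}^Kp_e(V_j,\mathcal C)\le\frac{M\tau}L+\sum_{j=1}^K(L\tau)^{s_j}\,G_{s_j}(V_j,p). \tag{11}$$

*Proof.* Draw $x_1,\dots,x_M$ independently from $p$. Use Corollary III.2 with $\sigma:=\sum_jV_j(p)$ to define

$$T_m:=T\big(V_j(x_l):\ 1\le j\le K,\ 1\le l\le m\big),\qquad T_0:=0.$$

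These projections increase with $m$. Hence $D_m:=T_m-T_{m-1}$ for $m<M$, together with $D_M:=I-T_{M-1}$, form a projective measurement, and

$$I-D_m\le T_{m-1}+(I-T_m).$$

The projection $T_{m-1}$ is independent of $x_m$. Averaging first over $x_m$ and then using (5),

$$\mathbb E\sum_j\operatorname{Tr}V_j(x_m)T_{m-1}=\mathbb E\operatorname{Tr}\sigma T_{m-1}\le\frac{(m-1)\tau}L.$$

For each $j$, (6) and (3) give

$$\mathbb E\operatorname{Tr}V_j(x_m)(I-T_m)\le L^{s_j}\operatorname{Tr}\Big(\sum_xp(x)V_j(x)^{1-s_j}\Big)\sigma^{s_j}\le(L\tau)^{s_j}G_{s_j}(V_j,p).$$

Thus (11) holds in expectation, and therefore for some choice of the codewords. ∎

**Theorem IV.5.** Let $W_i:\mathcal X\to\mathcal S(\mathcal H)$, $i\in\mathcal I$, be channels, where $\mathcal H$ is finite-dimensional and $\mathcal X,\mathcal I$ are arbitrary non-empty sets. Let $p$ be a finitely supported distribution on $\mathcal X$, and let $0\le R<\inf_i\chi(W_i,p)$. Then there are codes $\mathcal C_n$ of size $\lceil e^{nR}\rceil$, with projective decoders, such that $\sup_ip_e(W_i^{\otimes n},\mathcal C_n)$ tends to zero exponentially fast. In particular, (1) holds.

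*Proof.* Restrict the alphabet to the finite set $\operatorname{supp}p$. The channels then form a compact set on which $\chi(\cdot,p)$ is continuous, so we may replace the family by its closure. Choose $\delta>0$ with $R+3\delta<\inf_i\chi(W_i,p)$.

For each $W$ in the family, (10) gives an $s\in(0,1)$ with $e^{s(R+3\delta)}G_s(W,p)<1$. For small $\varepsilon>0$, the unnormalized channel $V(x):=W(x)+\varepsilon I$ then satisfies

$$e^{s(R+3\delta)}G_s(V,p)<1,\qquad\operatorname{Tr}V(p)\le e^\delta. \tag{12}$$

Every channel $W'$ in a neighbourhood of $W$ satisfies $W'(x)\le V(x)$ for all $x$. By compactness there are finitely many pairs $(V_j,s_j)$, $1\le j\le K$, satisfying (12), such that each $W_i$ is dominated in this way by some $V_j$. Let $q<1$ be the largest of the $K$ values of the first expression in (12).

Apply Lemma IV.4 to $V_1^{\otimes n},\dots,V_K^{\otimes n}$ and $p^{\otimes n}$, with

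$$M=\lceil e^{nR}\rceil\le2e^{nR},\qquad L=e^{n(R+2\delta)}.$$

Here $\tau\le Ke^{n\delta}$. By (4), (9) and (11), the resulting code satisfies

$$\sup_ip_e(W_i^{\otimes n},\mathcal C_n)\le\sum_jp_e(V_j^{\otimes n},\mathcal C_n)\le2Ke^{-n\delta}+K^2q^n.$$

The constants $K$, $\delta$ and $q$ do not depend on $n$, so the error decays exponentially. Taking the supremum over $R$ and $p$ proves (1), which is trivial if its right side is zero. ∎

This proves [6, Theorem IV.18]. Since the error is affine in the channel, the same codes work for every mixture $\sum_i\gamma_iW_i^{\otimes n}$. This gives the achievability result for averaged channels in [2] and [6, Corollary IV.19].

We finish with an explicit bound for finite families. It is stated in terms of the Rényi mutual information

$$\chi_\alpha(W,p):=\frac1{\alpha-1}\log G_{1-\alpha}(W,p),\qquad 0<\alpha<1.$$

**Corollary IV.6.** Let $W_1,\dots,W_K$ be channels, let $p$ be finitely supported, and let $R\ge0$. For each $n$ there is a code $\mathcal C_n$ of size $\lceil e^{nR}\rceil$, with codewords in $(\operatorname{supp}p)^n$, such that for all $\alpha\in(1/2,1)$,

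$$\max_jp_e(W_j^{\otimes n},\mathcal C_n)\le(2K)^{3/2}\exp\Big[-n(1-\alpha)\Big(\min_j\chi_{2-1/\alpha}(W_j,p)-R\Big)\Big]. \tag{13}$$

*Proof.* Put $M:=\lceil e^{nR}\rceil$, $s:=(1-\alpha)/\alpha$ and $g:=\max_jG_s(W_j,p)$. Lemma IV.4 bounds the error by $MK/L+K(LK)^sg^n$. Choosing $L$ to make the two terms equal gives $2K(MK)^{1-\alpha}g^{n\alpha}$, which is at most the right side of (13). The codes of size $M$ with codewords in $(\operatorname{supp}p)^n$ form a compact set, and an optimal one satisfies (13) for all $\alpha$ at once. ∎

**Remark IV.7.** With $d:=\dim\mathcal H$, the proof of [6, Lemma IV.16] gives the bound

$$8K^2\exp\Big[-n(1-\alpha)\Big(\alpha\min_j\chi_\alpha(W_j,p)-R-(1-\alpha)\log d\Big)\Big],\qquad0<\alpha<1. \tag{14}$$

(The statement of that lemma prints the $\log d$ term with the opposite sign.) We check that Corollary IV.6 implies this bound.

Equality holds in (3) when $\sigma$ is proportional to $A^{1/(1-s)}$, so

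$$e^{(\alpha-1)\chi_\alpha(W,p)}=\max_{\sigma\in\mathcal S(\mathcal H)}\sum_xp(x)\operatorname{Tr}W(x)^\alpha\sigma^{1-\alpha}. \tag{15}$$

Taking $\sigma=I/d$ shows that $\chi_\alpha\le\log d$. Hence (14) exceeds one for $\alpha\le1/2$.

For $\alpha>1/2$, put $\beta:=2-1/\alpha$, so that $0<\alpha-\beta\le1-\alpha$. For fixed $\sigma$, the sum in (15) equals $\mathbb EZ^\alpha$, where $Z$ takes the value $\lambda/\mu$ with probability $p(x)\mu|\langle e,f\rangle|^2$. Here $(\lambda,e)$ runs over the eigenpairs of $W(x)$, and $(\mu,f)$ over those of $\sigma$ with $\mu>0$. Jensen's inequality gives $\mathbb EZ^\beta\le(\mathbb EZ^\alpha)^{\beta/\alpha}$. Maximizing over $\sigma$ and using $1-\beta=(1-\alpha)/\alpha$, we obtain

$$\chi_\beta\ge\beta\chi_\alpha\ge\alpha\chi_\alpha-(1-\alpha)\log d.$$

Thus the right side of (13) is at most (14).

## References

[1] D. Blackwell, L. Breiman, A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.* **30**, 1229–1241 (1959).

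[2] N. Datta, T. C. Dorlas, "The coding theorem for a class of quantum channels with long-term memory," *J. Phys. A* **40**, 8147–8164 (2007).

[3] I. Bjelaković, H. Boche, "Classical capacities of compound and averaged quantum channels," *IEEE Trans. Inf. Theory* **55**, 3360–3374 (2009); arXiv:0710.3027.

[4] M. Hayashi, "Universal coding for classical-quantum channel," *Commun. Math. Phys.* **289**, 1087–1098 (2009).

[5] I. Bjelaković, H. Boche, G. Janßen, J. Nötzel, "Arbitrarily varying and compound classical-quantum channels and a note on quantum zero-error capacities," arXiv:1209.6325.

[6] M. Mosonyi, "Coding theorems for compound problems via quantum Rényi divergences," *IEEE Trans. Inf. Theory* **61**, 2997–3012 (2015); arXiv:1310.7525.

[7] I. Bjelaković, J.-D. Deuschel, T. Krüger, R. Seiler, Ra. Siegmund-Schultze, A. Szkoła, "A quantum version of Sanov's theorem," *Commun. Math. Phys.* **260**, 659–671 (2005).

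[8] J. Nötzel, "Hypothesis testing on invariant subspaces of the symmetric group: part I. Quantum Sanov's theorem and arbitrarily varying sources," *J. Phys. A* **47**, 235303 (2014).

[9] R. Jozsa, M. Horodecki, P. Horodecki, R. Horodecki, "Universal quantum information compression," *Phys. Rev. Lett.* **81**, 1714–1717 (1998).

[10] M. Hayashi, H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory* **49**, 1753–1768 (2003).

[11] H.-C. Cheng, "Simple and tighter derivation of achievability for classical communication over quantum channels," *PRX Quantum* **4**, 040330 (2023); arXiv:2208.02132.

[12] K. Watanabe, T. Matsuura, R. Takagi, "All you need is the universal correlation detector: A unified approach to universalize communication protocols over quantum channels," arXiv:2609.29954.

[13] K. Watanabe, M. Hayashi, T. Matsuura, H.-C. Cheng, "Universality sacrifices reliability in classical-quantum channel coding," arXiv:2610.01941.

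[14] A. S. Holevo, "The capacity of the quantum channel with general signal states," *IEEE Trans. Inf. Theory* **44**, 269–273 (1998).

[15] B. Schumacher, M. D. Westmoreland, "Sending classical information via noisy quantum channels," *Phys. Rev. A* **56**, 131–138 (1997).

[16] K. Li, "Second-order asymptotics for quantum hypothesis testing," *Ann. Statist.* **42**, 171–189 (2014); arXiv:1208.1400.

[17] L. Farkas, "Reaching the Holevo capacity via von Neumann measurement, and its use," arXiv:0704.2513.
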